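\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage[colorlinks=false, pdfborder={0 0 0}]{hyperref}

\newcommand*{\R}{\mathbb{R}}
\newcommand*{\Span}{\mathcal{L}}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\bibpunct{(}{)}{;}{a}{}{,}

\title{The maximum number of Pareto vertices\\ in Markov decision processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A Markov decision process with several objectives has a polyhedral Pareto front.
Its vertices give the smallest library of policies that contains an optimal one for every linear preference.
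We determine how large this library can be.
With two objectives, horizon $H$, and $S \ge 2$ states with $A$ actions at each stage, there are at most $(S(A-1)+1)^H$ vertices.
This number is attained if $S$ is even or $A = 2$, and we characterize tightness for action sets of unequal sizes as well.
For even $S \ge 4$, a single time-homogeneous process attains it at every horizon.
For discounted processes, the maximum is $A^{\lceil S/2 \rceil}$ up to a factor $2^{O(S)}$, and it is exactly $2^S$ when $A = 2$.
In both models, we also find the correct exponent for more than two objectives.
\end{abstract}

\section{Introduction}

Sequential decisions are often judged by several criteria at once, such as speed and safety, and the relative importance of the criteria may be unknown when the policy is computed.
Multi-objective reinforcement learning responds by computing a \emph{convex coverage set}, which is a collection of policies containing an optimal one for every weighting of the objectives \citep{Roijers13}.
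In a finite Markov decision process (MDP), the smallest such collection has one policy for each vertex of the Pareto front.
Exact methods, from convex hull value iteration \citep{Barrett08} to recent geometric algorithms \citep{Li24,Luo26}, produce all of these vertices.
None of them can be faster than its output is long.

The worst-case length of that output has not been determined, even for two objectives.
The usual upper bound is the number of deterministic policies.
With $S$ states and $A$ actions, this is $A^{SH}$ for horizon $H$ and $A^S$ under discounting.
The best lower bound that we know to have been stated for two-objective MDPs is $n^{\Omega(\log n)}$ for $n$ states \citep[Theorem~2.1]{Etessami08}.
It comes from the parametric shortest path examples of \citet{Carstensen83}, and shortest paths cannot give more \citep{Gusfield80}.
In algebraic complexity, \citet{Hrubes21} obtained polygons with exponentially many vertices from a linear number of Minkowski sums and convex hulls.
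Random transitions can imitate Minkowski sums, so their result points to exponential growth, but it does not identify the rate or the roles of states, actions, and horizon.

In this paper, we find the exact maximum for two objectives and a finite horizon, subject to a parity condition, and the exact exponent of $A$ under discounting.
The finite-horizon maximum is exponential in $H$ but polynomial in $S$ and $A$.
The discounted maximum, for large $A$, is roughly the square root of the number of policies.

To state the results, let $X_h$ be the set of states at stage $h$, let $A(s)$ be the number of actions at state $s$, and put
\begin{equation}
    m_h := \sum_{s \in X_h} (A(s) - 1).
\end{equation}
Call a stage \emph{balanced} if its states can be split into two groups whose totals of $A(s) - 1$ differ by at most one.
We write $N$ for the number of vertices of the Pareto front, and $N_{\max}$ for the largest value of $N$ over all MDPs of a stated size.

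\begin{theorem}
    \label{thm:bound}
    Every two-objective MDP with horizon $H$ satisfies
    \begin{equation}
        \label{eq:bound}
        N \le \prod_{h=1}^H (m_h + 1).
    \end{equation}
\end{theorem}

\begin{theorem}
    \label{thm:tight}
    \textup{(a)} Fix the sets $X_h$ and the numbers $A(s)$, with $m_h \ge 1$ for all $h$ and $|X_h| \ge 2$ for $h \ge 2$.
    Some MDP attains~\eqref{eq:bound} if and only if stages $2, \dots, H$ are balanced.

    \textup{(b)} For even $S \ge 4$ and $A \ge 2$, there is a stationary two-objective MDP with $S$ states and $A$ actions that has $N = (S(A-1)+1)^H$ at every horizon $H$.
    Its probabilities and rewards are ratios of integers with $O(\log(SA))$ bits.
\end{theorem}

\begin{theorem}
    \label{thm:discounted}
    For two-objective MDPs with $S \ge 1$ states, $A \ge 2$ actions, and any given discount factor $\gamma \in (0,1)$,
    \begin{equation}
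        2^{\lfloor S/2 \rfloor} A^{\lceil S/2 \rceil}
        \le N_{\max}
        \le \min\left\{A^S,\; 2^{S+1} A^{\lceil S/2 \rceil}\right\}.
    \end{equation}
    In particular, $N_{\max} = 2^S$ if $A = 2$.
\end{theorem}

\begin{theorem}
    \label{thm:many}
    Suppose that there are $k + 1 \ge 2$ objectives and $A \ge 2$ actions at every state.

    \textup{(a)} With horizon $H$, $S \ge 2k$ states per stage, and $m := S(A-1)$,
    \begin{equation}
        \left(\frac{m}{2k}\right)^{kH} \le N_{\max} \le \left(\frac{em}{k}\right)^{kH}.
    \end{equation}

    \textup{(b)} With $S \ge 1$ states and any given discount factor $\gamma \in (0,1)$,
    \begin{equation}
        A^E \le N_{\max} \le (112 A)^E, \qquad
        E := \min\left\{S, \left\lfloor \frac{S+k}{2} \right\rfloor\right\}.
    \end{equation}
\end{theorem}

Section~\ref{sec:overview} defines the models and turns the counting of vertices into the counting of linear pieces.
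Section~\ref{sec:upper} proves the upper bounds, and Section~\ref{sec:tight} gives the matching constructions.
Section~\ref{sec:example} works through a small extremal process, and Section~\ref{sec:conclusion} lists the gaps that remain.

\section{Brief overview of multi-objective decision processes}
\label{sec:overview}

We begin with the two models, and then relate their Pareto fronts to their value functions.
The last subsection shows that the nonnegativity of transition probabilities costs nothing in the discounted constructions.
The standard facts about scalar MDPs that we use can be found in \citet{Puterman94}.

\subsection{Description of the models}

\begin{definition}
    An MDP with $d$ objectives and \emph{horizon} $H$ has disjoint finite state sets $X_1, \dots, X_H$ and an initial distribution $\mu$ on $X_1$.
    Action $a$ at state $s \in X_h$ earns a reward $r(s,a) \in \R^d$.
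    If $h < H$, the next state is drawn from a distribution $P(\cdot \mid s,a)$ on $X_{h+1}$.
    The \emph{return} $J^\pi \in \R^d$ of a policy $\pi$ is its expected total reward.
\end{definition}

\begin{definition}
    A \emph{stationary} MDP has a single state set $X$, with $\mu$ and all $P(\cdot \mid s,a)$ being distributions on $X$.
    Running it for $H$ steps gives an MDP with $H$ identical stages.
    Running it forever, with the reward at time $n = 0, 1, \dots$ multiplied by $\gamma^n$, gives a \emph{discounted} MDP.
\end{definition}

Policies may be randomized and history-dependent.
The set $K$ of all returns is a polytope.
It is the convex hull of the returns of the \emph{deterministic} policies, by which we mean those that assign one action to each state.
A \emph{Pareto vertex} is a vertex $J$ of $K$ such that no other point of $K$ is at least as large as $J$ in every coordinate, and $N$ is the number of Pareto vertices.

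\subsection{Vertices, pieces, and knots}

Let $\Delta \subset \R^d$ be the probability simplex, and put $r_w(s,a) := w \cdot r(s,a)$ for $w \in \Delta$.
Every affine function on $\Delta$ equals $w \cdot r$ for exactly one vector $r$, so we may specify a reward by giving an affine function.
The optimal values for the scalar reward $r_w$ are the unique solution of the Bellman equations
\begin{equation}
    \label{eq:bellman}
    V_s(w) = \max_a Q_{sa}(w), \qquad
    Q_{sa}(w) := r_w(s,a) + \gamma \sum_{s'} P(s' \mid s,a) V_{s'}(w).
\end{equation}
For a finite horizon, $\gamma = 1$ and the sum is absent at the last stage.
A deterministic policy is \emph{greedy at $w$} if it attains the maximum at every state.
Such a policy is optimal for $r_w$, and the set of $w$ at which a given policy is greedy is closed.

Each $V_s$ is a maximum of finitely many affine functions, and so is
\begin{equation}
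    F(w) := \sum_s \mu_s V_s(w) = \max_{J \in K} w \cdot J.
\end{equation}
A \emph{piece} of $F$ is a maximal convex set, with nonempty interior in $\Delta$, on which $F$ is affine.
For $d = 2$, we write $w = (\lambda, 1 - \lambda)$ and regard everything as a function of $\lambda \in [0,1]$.
A \emph{knot} is then a point of $(0,1)$ where the left and right derivatives differ.
Finally, $\Span$ denotes the linear span of the affine functions and of the $V_s$ with $\mu_s > 0$.

\begin{lemma}
    \label{lem:pieces}
    The function $F$ has exactly $N$ pieces, and every function in $\Span$ is affine on each of them.
    In particular, for $d = 2$, every knot of a function in $\Span$ is a knot of $F$.
\end{lemma}

\begin{proof}
    A point of a polytope is Pareto optimal if and only if it maximizes $w \cdot J$ for some strictly positive $w$ \citep{Isermann74}.
    The normal cone of a vertex is the closure of its interior.
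    Hence a vertex $J$ is Pareto optimal if and only if $F(w) = w \cdot J$ on a nonempty open subset of $\Delta$.
    Distinct vertices give distinct affine functions, which proves the first claim.
    If a positive combination of convex functions is affine on a convex set, then each of them is also concave there, and hence affine.
    This proves the second.
\end{proof}

All of our constructions take $\mu$ to be uniform.
Although the value functions are convex, their differences need not be, and we will find highly oscillatory functions in $\Span$.
With $(z)_+ := \max(z, 0)$, define the \emph{sawtooth}
\begin{equation}
    \label{eq:sawtooth}
    Z_p(t) := pt + 2 \sum_{j=1}^{p-1} (-1)^j (pt - j)_+, \qquad t \in \R.
\end{equation}
On $[0,1]$ we have $Z_p(t) = \dist(pt, 2\mathbb{Z})$.
Thus $Z_p$ has a knot at each $j/p$ with $0 < j < p$, and $Z_p \circ Z_n = Z_{pn}$ on $[0,1]$.

\subsection{Equivalent form with signed coefficients}

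Call $U_1, \dots, U_S : \Delta \to \R$ an \emph{$A$-chain} if each $U_s$ is a maximum of $A$ functions from the span of the affine functions and $U_1, \dots, U_{s-1}$.
This is a maxout network with one unit per layer and all skip connections.
Its coefficients may be negative.
We remove the negative signs by adding a common convex term, as is done when a network is written as a difference of convex functions \citep[e.g.,][]{Zhang18}.

\begin{lemma}
    \label{lem:chain}
    For every $A$-chain $U_1, \dots, U_S$ and every $\gamma \in (0,1)$, there is a discounted MDP with $S$ states and $A$ actions such that $U_1, \dots, U_S \in \Span$.
\end{lemma}

\begin{proof}
    We add the states $1, \dots, S$ in order, and state $s$ will lead only to states $j \le s$.
    Suppose that $V_1, \dots, V_{s-1}$ and $U_1, \dots, U_{s-1}$ have the same span modulo affine functions.
    Then $U_s = \max_a (f_a + \sum_{j<s} c_{aj} V_j)$ with $f_a$ affine.
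    Choose $M \ge 0$ with $M \ge |c_{aj}|$ for all $a$ and $j$.
    Choose $\varepsilon > 0$ so small that the numbers $\theta_{aj} := \varepsilon (c_{aj} + M) \ge 0$ satisfy $\theta_a := \sum_j \theta_{aj} \le \gamma$.
    Put
    \begin{equation}
        \label{eq:target}
        Y := \varepsilon U_s + \varepsilon M \sum_{j<s} V_j
        = \max_a \Bigl(\varepsilon f_a + \sum_{j<s} \theta_{aj} V_j\Bigr).
    \end{equation}
    With $\kappa_a := (1 - \gamma)/(1 - \theta_a) \in (0,1]$, define
    \[
        r_w(s,a) := \kappa_a \varepsilon f_a(w), \qquad
        P(j \mid s,a) := \frac{\kappa_a \theta_{aj}}{\gamma} \quad (j < s), \qquad
        P(s \mid s,a) := \frac{1 - \kappa_a}{\gamma}.
    \]
    These probabilities are nonnegative and sum to one.
    Substituting $Y$ for $V_s$ in~\eqref{eq:bellman} gives
    \[
        Q_{sa} - Y = \kappa_a \Bigl(\varepsilon f_a + \sum_{j<s} \theta_{aj} V_j - Y\Bigr),
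    \]
    whose maximum over $a$ is zero.
    By uniqueness, $V_s = Y$, and~\eqref{eq:target} shows that the two spans still agree.
\end{proof}

\section{Upper bounds on number of vertices}
\label{sec:upper}

For scalar-input rectifier networks, \citet{Chen16} bounded the number of knots by counting, layer by layer, the new knots that can appear between consecutive old ones; see also \citet{Serra18}.
That count applies to the Bellman recursion, because a state with $A(s)$ actions can add only $A(s) - 1$ knots to an interval.
A discounted process has no layers, and needs a different argument.
There we adapt the idea behind the proof of the asymptotic upper bound theorem by \citet{Seidel95}: a vertex of a polytope is determined by at most half of the constraints that define it.

\begin{proof}[Proof of Theorem~\ref{thm:bound}]
    Let $\Lambda_h$ be the set of knots of all $V_s$ with $s \in X_h \cup \dots \cup X_H$, and let $\Lambda_{H+1} := \emptyset$.
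    Call the components of $(0,1) \setminus \Lambda_h$ the \emph{$h$-intervals}, and let $n_h$ be their number.
    For $s \in X_h$, every $Q_{sa}$ is affine on every $(h+1)$-interval, so $V_s$ has at most $A(s) - 1$ knots in it.
    Summing over $s$ gives
    \begin{equation}
        \label{eq:recursion}
        n_h \le (m_h + 1)\, n_{h+1}.
    \end{equation}
    Since $n_{H+1} = 1$ and $N \le n_1$ by Lemma~\ref{lem:pieces}, the bound follows.
\end{proof}

For a discounted MDP, define the affine functions and the polyhedron
\begin{align}
    \ell_{sa}(v, w) &:= v_s - r_w(s,a) - \gamma \sum_{s'} P(s' \mid s,a) v_{s'}, \\
    \Omega &:= \{(v,w) \in \R^S \times \Delta : \ell_{sa}(v,w) \ge 0 \text{ for all } s, a\}.
\end{align}
For a set $B$ of state--action pairs, let $\Omega_B$ be the face of $\Omega$ on which $\ell_{sa} = 0$ for all $(s,a) \in B$.
We identify a deterministic policy with its set of $S$ pairs.
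The point $(V(w), w)$ always lies in $\Omega$, and it lies in $\Omega_\pi$ whenever $\pi$ is greedy at $w$.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:discounted}]
    There are $A^S$ deterministic policies, so $N \le A^S$.
    For such a policy, write $J^\pi_\lambda := (\lambda, 1 - \lambda) \cdot J^\pi$, and let $q^\pi_{sa}$ be the expected discounted number of times that $a$ is taken at $s$.
    A telescoping sum gives, for all $v$ and $\lambda$,
    \begin{equation}
        \label{eq:occupancy}
        \sum_{s,a} q^\pi_{sa}\, \ell_{sa}(v, \lambda) = \mu \cdot v - J^\pi_\lambda.
    \end{equation}

    Let $\lambda^*$ be a knot of $F$.
    Some policy is greedy along a sequence increasing to $\lambda^*$, and some policy is greedy along a sequence decreasing to $\lambda^*$.
    Both are greedy at $\lambda^*$, and the slopes of their lines $J^\pi_\lambda$ are the left and right derivatives of $F$.
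    Change the first into the second one state at a time.
    Every intermediate policy is greedy at $\lambda^*$, so its line passes through $(\lambda^*, F(\lambda^*))$, and at some step the slope increases.
    We obtain policies $\pi$ and $\pi'$ that differ at one state, are greedy at $\lambda^*$, and by~\eqref{eq:occupancy} satisfy
    \begin{equation}
        \label{eq:certificate}
        \sum_{s,a} \bigl(q^\pi_{sa} - q^{\pi'}_{sa}\bigr)\, \ell_{sa}(v, \lambda)
        = J^{\pi'}_\lambda - J^\pi_\lambda
        = c\, (\lambda - \lambda^*), \qquad c > 0.
    \end{equation}

    Let $B^+ \subseteq \pi$ and $B^- \subseteq \pi'$ be the sets of pairs with positive and negative coefficients in~\eqref{eq:certificate}.
    The point $(V(\lambda^*), \lambda^*)$ lies in both $\Omega_{B^+}$ and $\Omega_{B^-}$.
    The left side of~\eqref{eq:certificate} is nonnegative on $\Omega_{B^-}$ and nonpositive on $\Omega_{B^+}$.
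    Therefore
    \begin{equation}
        \lambda^* = \min_{\Omega_{B^-}} \lambda = \max_{\Omega_{B^+}} \lambda.
    \end{equation}
    Neither $B^+$ nor $B^-$ is empty, since $\lambda$ takes every value in $[0,1]$ on $\Omega$.
    The two sets are disjoint and $|\pi \cup \pi'| = S + 1$, so one of them has at most $\lceil S/2 \rceil$ elements.

    Every knot is thus the least or greatest value of $\lambda$ on $\Omega_B$, for some $B$ that chooses one action at each of $j$ states, where $1 \le j \le \lceil S/2 \rceil$.
    It follows that
    \[
        N \le 1 + 2 \sum_{j=1}^{\lceil S/2 \rceil} \binom{S}{j} A^j \le 2^{S+1} A^{\lceil S/2 \rceil}. \qedhere
    \]
\end{proof}

For more objectives, we use two published bounds.
First, if each of $S$ functions on $\R^k$ is a maximum of $A$ affine functions, then they have at most $\sum_{j=0}^k \binom{S}{j} (A-1)^j$ common linear regions \citep{Montufar22}.
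Second, the upper bound theorem \citep{McMullen70}, in dual form and summed over dimensions, says that a $D$-dimensional polytope with at most $n$ facets has at most
\begin{equation}
    \label{eq:ubt}
    \sum_{i=0}^D 2^i \binom{n - D - 1 + \min(i, D-i)}{\min(i, D-i)}
\end{equation}
nonempty faces.

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:many}]
    (a) Suppose that $\Delta$ has been divided into convex cells on which all values at stage $h+1$ are affine.
    On one cell, the values at stage $h$ are $S$ maxima of $A$ affine functions.
    They divide the cell into at most
    \[
        \sum_{j=0}^k \binom{S}{j} (A-1)^j \le \sum_{j=0}^k \binom{m}{j} \le \left(\frac{em}{k}\right)^k
    \]
    convex cells on which they are affine.
    Start from the single cell $\Delta$ and apply this $H$ times.

    (b) If $k \ge S$, then $E = S$ and we count policies.
    Otherwise, put $D := S + k$, so that $E = \lfloor D/2 \rfloor$ and $E \le S \le 2E$.
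    Every $(v,w) \in \Omega$ satisfies $v \ge V(w)$, and all $\ell_{sa}$ are positive when $v$ is a large constant vector.
    Cutting $\Omega$ by $\sum_s v_s \le M$, with $M$ large, therefore gives a $D$-dimensional polytope that contains the graph of $V$ and has at most $n = SA + k + 2$ facets.

    For each piece of $F$, some policy $\pi$ is greedy on an open subset of that piece.
    The face of our polytope defined by $\pi$ then projects onto a set with interior in $\Delta$, and $\mu \cdot v = w \cdot J^\pi$ on it.
    This face determines $J^\pi$, and hence the piece.
    Thus $N$ is at most~\eqref{eq:ubt}, and
    \[
        N \le 2^{D+1} \binom{S(A-1) + 1 + E}{E}
        \le 16^E \left(\frac{e(SA+1)}{E}\right)^E
        \le \bigl(16 e (2A+1)\bigr)^E
        \le (112A)^E. \qedhere
    \]
\end{proof}

\section{Tightness of the upper bounds}
\label{sec:tight}

Equality in~\eqref{eq:recursion} requires every state to use all of its actions within every interval left by the later stages.
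The corresponding requirement for rectifier networks is met by passing a sawtooth from each layer to the next \citep{Telgarsky16,Chen16}, and \citet{Chen16} arranged for every unit to contribute a turning point.
An MDP has only convex value functions and nonnegative transition probabilities.
We will store the sawtooth in a zero-sum combination of values, where it can be read by the difference between two transition distributions.

\begin{lemma}
    \label{lem:split}
    Let stage $h$ be balanced, with $|X_h| \ge 2$ and $m_h \ge 1$, and let $p := m_h + 1$.
    There are numbers $\alpha_s$ and functions $\varphi_s$, for $s \in X_h$, such that $\varphi_s$ is a maximum of $A(s)$ affine functions and
    \begin{equation}
        \sum_s \alpha_s = 0, \qquad \sum_s \alpha_s \varphi_s = Z_p.
    \end{equation}
\end{lemma}

\begin{proof}
    Split $X_h$ into groups $X^-$ and $X^+$ with totals $\lceil m_h/2 \rceil$ and $\lfloor m_h/2 \rfloor$.
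    Both are nonempty if $m_h \ge 2$.
    If $m_h = 1$, we make them so by putting only the state with two actions in $X^-$.
    Distribute the odd members of $\{1, \dots, m_h\}$ over $X^-$ and the even members over $X^+$, giving state $s$ a set $T_s$ of size $A(s) - 1$.
    The function
    \begin{equation}
        \label{eq:psi}
        \psi_s(t) := 2 \sum_{j \in T_s} (pt - j)_+
    \end{equation}
    is convex with $A(s)$ linear pieces.
    For $s \in X^-$, take $\alpha_s := -1/|X^-|$ and $\varphi_s := |X^-| \psi_s$.
    For $s \in X^+$, take $\alpha_s := 1/|X^+|$ and $\varphi_s(t) := |X^+| \psi_s(t) + pt$.
    The claim now follows from~\eqref{eq:sawtooth}.
\end{proof}

\begin{lemma}
    \label{lem:step}
    Suppose that $\sum_{s' \in X_{h+1}} \alpha_{s'} V_{s'} = \delta Z_n$ on $[0,1]$, where $\sum_{s'} \alpha_{s'} = 0$ and $\delta > 0$.
    For $s \in X_h$, let $\varphi_s$ be any maximum of $A(s)$ affine functions.
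    Then stage $h$ can be given rewards and strictly positive transition probabilities such that
    \begin{equation}
        \label{eq:step}
        V_s = \bar{V} + \delta'\, \varphi_s \circ Z_n, \qquad s \in X_h,
    \end{equation}
    where $\delta' > 0$ and $\bar{V}$ is the average of the values at stage $h+1$.
\end{lemma}

\begin{proof}
    Write $\varphi_s(t) = \max_a (u_{sa} t + b_{sa})$, and set
    \[
        P(s' \mid s,a) := \frac{1}{|X_{h+1}|} + \eta\, u_{sa} \alpha_{s'}, \qquad
        r_\lambda(s,a) := \eta \delta\, b_{sa}.
    \]
    The probabilities sum to one, and they are positive for small $\eta > 0$.
    Then $Q_{sa} = \bar{V} + \eta \delta (u_{sa} Z_n + b_{sa})$, which gives~\eqref{eq:step} with $\delta' = \eta \delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tight}(a)]
    Put $p_h := m_h + 1$, and suppose first that stages $2, \dots, H$ are balanced.
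    At those stages, take $\alpha_s$ and $\varphi_s$ from Lemma~\ref{lem:split}.
    At stage 1, partition $\{1, \dots, m_1\}$ arbitrarily into sets $T_s$ of size $A(s) - 1$, and take $\varphi_s := \psi_s$ as in~\eqref{eq:psi} with $p = p_1$.

    At stage $H$, use the affine pieces of $\varphi_s(\lambda)$ as rewards, so that $V_s = \varphi_s$.
    This finishes the case $H = 1$.
    Otherwise, apply Lemma~\ref{lem:step} for $h = H-1, \dots, 1$.
    The common term $\bar{V}$ drops out of every zero-sum combination.
    By induction, $\sum_{s \in X_h} \alpha_s V_s$ is a positive multiple of $Z_{p_h \cdots p_H}$ for each $h \ge 2$.
    Hence~\eqref{eq:step} holds at stage 1 with $n = p_2 \cdots p_H$.

    We claim that every multiple $\lambda$ of $1/(n p_1)$ in $(0,1)$ is a knot of some $V_s$ with $s \in X_1$.
    If $\lambda$ is a multiple of $1/n$, then it is a knot of $Z_n$, and so of some value at stage 2.
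    The transition probabilities are positive, so every $Q_{sa}$ at stage 1 has a knot at $\lambda$.
    So does $V_s$, since its subdifferential at $\lambda$ contains that of a maximizing $Q_{sa}$.
    If $\lambda$ is not a multiple of $1/n$, then $Z_n$ is affine and nonconstant near $\lambda$, and $Z_n(\lambda) = j/p_1$ with $1 \le j \le m_1$.
    For the state with $j \in T_s$, the slope of $\varphi_s \circ Z_n$ jumps upward at $\lambda$.
    The convex function $\bar{V}$ cannot cancel this jump.
    The claim follows, and Lemma~\ref{lem:pieces} gives $N \ge n p_1$.

    Conversely, suppose that an MDP attains~\eqref{eq:bound}.
    Then~\eqref{eq:recursion} is an equality for every $h$.
    That is, in every $(h+1)$-interval, each $V_s$ with $s \in X_h$ has exactly $A(s) - 1$ knots, and no two of these functions share one.
    Fix $h \ge 2$.
    Since $m_{h-1} \ge 1$, some state $s_0 \in X_{h-1}$ has two actions $a$ and $b$.
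    Their difference has the form
    \[
        g := Q_{s_0 a} - Q_{s_0 b} = f + \sum_{s \in X_h} c_s V_s, \qquad f \text{ affine}.
    \]
    In every $h$-interval, $V_{s_0}$ has $A(s_0)$ linear pieces, so each action is the unique maximizer somewhere.
    Thus $g$ is affine and takes both signs on every $h$-interval.
    Its slopes therefore alternate in sign, and so do its jumps in slope at consecutive points of $\Lambda_h$.

    Now take any $(h+1)$-interval.
    It contains $m_h$ consecutive points of $\Lambda_h$, of which $A(s) - 1$ belong to state $s$ alone.
    At those points, the jump in the slope of $g$ has the sign of $c_s$, because $V_s$ is convex.
    As the signs alternate, the groups $\{s : c_s > 0\}$ and $\{s : c_s \le 0\}$ have totals that differ by at most one.
    Hence stage $h$ is balanced.
\end{proof}

\begin{corollary}
    \label{cor:uniform}
    Consider two objectives, horizon $H \ge 2$, and $S \ge 2$ states per stage.
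    If each stage has $M > S$ state--action pairs, distributed freely among its states, then $N_{\max} = (M - S + 1)^H$.
    If instead each state has $A \ge 2$ actions and $p := S(A-1) + 1$, then $N_{\max} = p^H$ when $S$ is even or $A = 2$.
    In the remaining case,
    \begin{equation}
        p\,(p - A + 2)^{H-1} \le N_{\max} < p^H.
    \end{equation}
\end{corollary}

\begin{proof}
    The $M - S$ additional actions can be divided between two states as evenly as possible.
    With $A$ actions everywhere, a stage is balanced exactly when $S$ is even or $A = 2$.
    For the last lower bound, leave one state at each stage $h \ge 2$ with only two actions.
    This gives a balanced stage with $m_h + 1 = p - A + 2$.
    Then restore the missing actions as duplicates.
\end{proof}

The rewards in Lemma~\ref{lem:step} shrink from one stage to the next, in step with the amplitude $\delta$.
A stationary process cannot do this, and must carry the amplitude in its value functions.
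Reserving a state for the purpose would lose equality in~\eqref{eq:bound}.
We instead use a second zero-sum combination of the same values, and follow the ratio of the two combinations.

\begin{proof}[Proof of Theorem~\ref{thm:tight}(b)]
    Let the states be $1, \dots, S$, let $p := S(A-1) + 1$, and define $\psi_s$ by~\eqref{eq:psi} with $T_s := \{s, s + S, \dots, s + (A-2)S\}$.
    These sets partition $\{1, \dots, p-1\}$, and the members of $T_s$ have the parity of $s$.
    Put
    \[
        \varphi_1 := \psi_1 + 1, \qquad
        \varphi_2(t) := \psi_2(t) + pt, \qquad
        \varphi_3 := \psi_3 - 1, \qquad
        \varphi_s := \psi_s \quad (s \ge 4).
    \]
    Define vectors by $\alpha_s := (-1)^s$ and $\beta := (e_1 - e_3)/(4A)$, where $e_s$ is a standard basis vector.
    Both have sum zero, and they are orthogonal.
    Since $T_3 = T_1 + 2$, we have $0 \le \psi_1 - \psi_3 \le 4(A-1)$.
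    Hence, on all of $\R$,
    \begin{equation}
        \label{eq:two-sums}
        \sum_s \alpha_s \varphi_s = Z_p, \qquad
        0 < C := \sum_s \beta_s \varphi_s \le 1.
    \end{equation}

    Write $\varphi_s(t) = \max_a (u_{sa} t + b_{sa})$.
    The coefficients are integers of absolute value at most $2pA$.
    With $\eta := 1/(4pAS)$ and $\Phi_\lambda := \lambda \alpha / S + 2A (e_1 - e_3)$, define
    \begin{subequations}
        \begin{align}
            P(s' \mid s,a) &:= \frac{1}{S} + \eta\, (u_{sa} \alpha_{s'} + b_{sa} \beta_{s'}), \\
            \label{eq:shaping}
            r_\lambda(s,a) &:= \sum_{s'} P(s' \mid s,a)\, \Phi_\lambda(s') - \Phi_\lambda(s).
        \end{align}
    \end{subequations}
    The probabilities are positive and sum to one, and all entries have the stated size.
    The reward is a potential difference in the sense of \citet{Ng99}.
    If $V^{(n)}$ is the vector of optimal values with $n$ steps left, then $W^{(n)} := V^{(n)} + \Phi_\lambda$ satisfies
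    \[
        W^{(0)} = \Phi_\lambda, \qquad
        W^{(n+1)}_s = \max_a \sum_{s'} P(s' \mid s,a)\, W^{(n)}_{s'}.
    \]
    Put $y_n := \alpha \cdot W^{(n)}$ and $c_n := \beta \cdot W^{(n)}$, so that $y_0 = \lambda$ and $c_0 = 1$.
    If $c_n > 0$ and $t_n := y_n / c_n$, then
    \[
        W^{(n+1)}_s = \frac{1}{S} \sum_{s'} W^{(n)}_{s'} + \eta\, c_n\, \varphi_s(t_n).
    \]
    By~\eqref{eq:two-sums}, $y_{n+1} = \eta c_n Z_p(t_n)$ and $c_{n+1} = \eta c_n C(t_n) > 0$.
    Therefore $t_0 = \lambda$ and $t_{n+1} = G(t_n)$ for all $n$, where $G := Z_p / C$ is continuous on $\R$.

    Say that a continuous function \emph{sweeps $n$ times} if there are $n$ subintervals of $[0,1]$, with disjoint interiors, on each of which it takes the value 0 at one end and 1 at the other.
    For $j = 0, \dots, p$, the value $G(j/p)$ is 0 if $j$ is even and at least 1 if $j$ is odd.
    Hence $G$ sweeps $p$ times.
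    If $f$ sweeps $n$ times, then $G \circ f$ sweeps $np$ times.
    To see this, traverse one of the $n$ intervals from the end where $f = 0$, and let $\tau(u)$ be the first point at which $f = u$.
    The map $\tau$ is strictly monotone on $[0,1]$, so it sends the endpoints of the $p$ intervals for $G$ to the endpoints of $p$ intervals for $G \circ f$.

    It follows that $t_H$ sweeps $p^H$ times.
    The function $g := y_H - c_H/2 = c_H (t_H - 1/2)$ lies in $\Span$ for horizon $H$.
    It is nonzero at the ends of the $p^H$ intervals, and we may choose a root of $g$ inside each.
    No two chosen roots lie in the same piece of $F$, since by Lemma~\ref{lem:pieces} the function $g$ would then vanish between them.
    Thus $N \ge p^H$, and Theorem~\ref{thm:bound} gives equality.
\end{proof}

\begin{remark}
    For a discounted version, multiply the sum in~\eqref{eq:shaping} by $\gamma$.
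    Then $W^{(n)}$ is multiplied by $\gamma^n$, and $t_n$ is unchanged.
    With $S = 4$ and $A = 2$, convex hull value iteration started from zero holds at least $5^n$ vectors in total after $n$ iterations.
    This happens although the rewards telescope, so that the infinite-horizon Pareto front is a single point.
\end{remark}

We turn to the discounted lower bound, where two states will multiply the number of pieces by $2A$.
Gaining one large factor from every two dimensions is also the pattern of the deformed products of polygons that \citet{Amenta99} used for general linear programs.

\begin{lemma}
    \label{lem:pair}
    For $A \ge 2$, define
    \begin{gather*}
        U(z) := \max_{0 \le i < A} \bigl((2i+1) z - i(i+1)\bigr), \\
        D_0(z) := \frac{Az - U(z)}{A-1}, \qquad
        D_j(z) := U(z) - 2jz + j^2 \quad (0 < j < A),
    \end{gather*}
    where $i$ and $j$ are integers.
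    Then $\max_{0 \le j < A} \bigl(-D_j(At)\bigr) = -\frac{1}{2} Z_{2A}(t)$ for $t \in [0,1]$.
\end{lemma}

\begin{proof}
    On $[0,A]$, the function $U$ interpolates $z^2$ linearly between the integers.
    Thus every $D_j$ is affine between consecutive integers, with $D_0(i) = i(A-i)/(A-1)$ and $D_j(i) = (i-j)^2$ for $j > 0$.
    Write $D_A := D_0$.
    On $[i, i+1]$, we get $D_i(z) = z - i$ and $D_{i+1}(z) = i + 1 - z$, while each remaining function is at least 1 at both ends.
    Hence $\min_j D_j(z) = \dist(z, \mathbb{Z})$, and $2 \dist(At, \mathbb{Z}) = Z_{2A}(t)$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:discounted}]
    Start with the empty chain and $t = \lambda$.
    Append the two functions $U(At)$ and $\max_j (-D_j(At))$.
    Each is a maximum of $A$ functions from the span available to it.
    Replace $t$ by $-2$ times the second function, which equals $Z_{2A} \circ t$ by Lemma~\ref{lem:pair}, and repeat.
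    After $\lfloor S/2 \rfloor$ rounds, $t = Z_n$ with $n = (2A)^{\lfloor S/2 \rfloor}$.
    This function has a knot at every multiple of $1/n$ in $(0,1)$.
    If $S$ is odd, append $U(A Z_n)$, which has a knot at each of the other multiples of $1/(nA)$ in $(0,1)$.
    Lemmas~\ref{lem:pieces} and~\ref{lem:chain} give an MDP with $N \ge 2^{\lfloor S/2 \rfloor} A^{\lceil S/2 \rceil}$.
\end{proof}

\begin{remark}
    The same count holds for reachability objectives.
    Shift and scale the rewards into $[0, 1/2]^2$, which does not change $N$.
    At each step, stop with probability $1 - \gamma$.
    On stopping, enter absorbing target $i$ with probability $r_i(s,a)$, and otherwise enter a sink.
    The two targets are reached with probabilities $(1 - \gamma) J^\pi$.
    With two actions per state, this raises the $n^{\Omega(\log n)}$ bound of \citet{Etessami08} for $n$ states to $2^{n-3}$.
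\end{remark}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:many}]
    Put $x_i := (k+1) w_i$ for $i = 1, \dots, k$.
    The open cube $0 < x_i < 1$ lies in $\Delta$.
    Suppose that, for each $i$, every multiple of $1/n_i$ in $(0,1)$ is a knot of some function in $\Span$ that depends on $x_i$ alone.
    By Lemma~\ref{lem:pieces}, the interior of a piece of $F$ meets at most one of the resulting $n_1 \cdots n_k$ open boxes.
    Hence $N \ge n_1 \cdots n_k$.

    (a) Let $S' := 2 \lfloor S/(2k) \rfloor$, which is even, positive, and at least $S/(2k)$.
    Take $k$ disjoint copies of the process from Theorem~\ref{thm:tight}(a) with $S'$ states per stage, and replace $\lambda$ by $x_i$ in the rewards of copy $i$.
    Fill in any unused states arbitrarily.
    Then $n_i = (S'(A-1) + 1)^H \ge (m/(2k))^H$.

    (b) Let $k' := \min(k, S)$.
    Take the chain of length $S - k' + 1$ from the preceding proof, with $x_1$ in place of $\lambda$, and append $U(A x_i)$ for $i = 2, \dots, k'$.
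    Lemma~\ref{lem:chain} gives an MDP with
    \[
        N \ge A^{\lceil (S - k' + 1)/2 \rceil} A^{k' - 1} = A^{\lfloor (S + k')/2 \rfloor} = A^E. \qedhere
    \]
\end{proof}

\section{Example construction of a largest Pareto front}
\label{sec:example}

We illustrate Theorem~\ref{thm:tight}(a) with $S = A = H = 2$, where the bound is nine.
Name the states at each stage $+$ and $-$.
Lemma~\ref{lem:split} writes $Z_3 = \varphi_+ - \varphi_-$ with
\[
    \varphi_+(t) = \max(3t,\, 9t - 4), \qquad \varphi_-(t) = \max(0,\, 6t - 2).
\]
To keep the numbers small, we perturb the point mass on $-$ rather than the uniform distribution.
The process is as follows.

\begin{center}
\begin{tabular}{cc|cc|c}
    State & Action & Reward at stage 1 & Probability of moving to $+$ & Reward at stage 2 \\ \hline
    $+$ & 1 & $(0,0)$ & $1/3$ & $(27,0)$ \\
    $+$ & 2 & $(-4,-4)$ & $1$ & $(45,-36)$ \\
    $-$ & 1 & $(0,0)$ & $0$ & $(0,0)$ \\
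    $-$ & 2 & $(-2,-2)$ & $2/3$ & $(36,-18)$
\end{tabular}
\end{center}

The values at stage 2 are $9 \varphi_\pm(\lambda)$, and their difference is $9 Z_3(\lambda)$.
The values at stage 1 are therefore $9 \varphi_-(\lambda) + \varphi_\pm(Z_3(\lambda))$, and their difference is $Z_9(\lambda)$.
The next table gives the optimal policy for $(i-1)/9 < \lambda < i/9$, listing the action at $+$ first, together with twice its return under the uniform initial distribution.

\begin{center}
\begin{tabular}{c|rrrrrrrrr}
    $i$ & 1 & 2 & 3 & 4 & 5 & 6 & 7 & 8 & 9 \\ \hline
    Stage 1 & 1,1 & 1,2 & 2,2 & 2,2 & 1,2 & 1,1 & 1,1 & 1,2 & 2,2 \\
    Stage 2 & 1,1 & 1,1 & 1,1 & 1,2 & 1,2 & 1,2 & 2,2 & 2,2 & 2,2 \\ \hline
    $2J_1$ & 9 & 25 & 39 & 51 & 61 & 69 & 75 & 79 & 81 \\
    $2J_2$ & 0 & $-2$ & $-6$ & $-12$ & $-20$ & $-30$ & $-42$ & $-56$ & $-72$
\end{tabular}
\end{center}

From column $i$ to column $i+1$, the return $J$ changes by $(9 - i, -i)$.
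The nine points are thus in strictly convex position, and none dominates another.
Notice that stage 1 runs through its three action pairs forward, backward, and forward again, while stage 2 runs through them once.
Placing another copy of stage 1 in front, with its rewards divided by nine, gives 27 vertices, and continuing in this way gives $3^H$.

\section{Conclusion}
\label{sec:conclusion}

A two-objective MDP with horizon $H$ has at most $\prod_h (m_h + 1)$ Pareto vertices, and balance at the stages after the first decides whether this number can be reached.
With an even number $S \ge 4$ of states and $A$ actions, the maximum $(S(A-1)+1)^H$ needs neither time-varying data nor high precision.
Under discounting, every deterministic policy can be a separate vertex when $A = 2$.
For fixed $S$ and growing $A$, however, the maximum is only of order $A^{\lceil S/2 \rceil}$, and it takes $S + 1$ objectives to reach order $A^S$.

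Three gaps remain.
For odd $S$ and exactly $A \ge 3$ actions at every state, Corollary~\ref{cor:uniform} determines the growth per stage only to within a factor $S/(S-1)$.
For discounted processes with $A \ge 3$, we have only placed the growth per state between $\sqrt{2A}$ and $\min(A, 2\sqrt{A})$.
For three or more objectives, Theorem~\ref{thm:many} leaves an absolute constant undetermined in the base, and its finite-horizon part assumes $S \ge 2k$.

Our results concern exact coverage.
For a fixed number of objectives, approximate Pareto fronts can be computed in time polynomial in the size of the process and the inverse of the tolerance \citep{Chatterjee06,Etessami08}.
The constructions above show that a short list of policies must in general rely on such a tolerance, even for a process with four states and two actions.

\end{document}
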